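# Generalized additive model with functional predictors and their derivatives: separation of nonlinear effects for finitely smooth Gaussian curves

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62G08, 62G20, 62J12, 60G15

*Keywords:* Functional generalized additive model; Derivative component model; Identifiability; Concurvity; Minimax rate

## Abstract

In a generalized linear model with a functional predictor $X$ and its derivative, integration by parts confounds the two effects. We study the additive extension $E(Y|X)=g[\sum_{j=0}^k\int F_j\{t,X^{(j)}(t)\}dt]$. Let $X$ be Gaussian, with a Sobolev space of order $r>k+1/2$ as reproducing kernel space. We prove that only the linear terms are confounded: once they are projected out, the components satisfy Stone's variance inequality for all square integrable surfaces $F_j$. The inequality fails for every nonconstant centered Gaussian curve that is entire in quadratic mean.

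Two estimation results follow in the Sobolev case. With Gaussian errors and surfaces in balls defined by bounded continuous kernels, each nonlinear contribution has the same minimax rate as if the others were known, provided this rate is slower than $(\log n)^2/n$. For compactly supported and sufficiently smooth nonlinear parts, we recover the surfaces themselves at an explicit rate. This result covers logistic and Poisson responses and independent non-Gaussian perturbations of $X$, and the rate is optimal for stationary Gaussian curves.

## 1. Introduction

Access to derivatives is one of the features that distinguish functional data from multivariate data [18]. In regression it raises a question with no multivariate counterpart. Does the response depend on the level of the curve, on its rate of change, or on both, and can the data tell these effects apart?

Let $Y$ be a scalar response and $X$ a random function on $T=[0,1]$. Building on Mas and Pumo [14] and Cardot and Sarda [3], Ahmedou, Marion and Pumo [1] studied the model

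$$E(Y|X)=g\Big\{\int_T(X\beta+X'\beta')+\int_TX'\gamma\Big\}.\tag{1}$$

By the Riesz representation theorem, the second term can always be written in the form of the first. The pair $(\beta,\gamma)$ is therefore determined only after side conditions are imposed. Hooker and Shang [9] showed that smooth linear effects of different derivatives can be distinguished only through endpoint terms. Ferraty and Vieu [6] considered nonlinear additive predictors $r_1(X)+r_2(X')$, whose usefulness depends on the two variables not being too strongly related. Yet $X'$ is a deterministic function of $X$.

In this paper we consider the model

$$E(Y|X)=g\{\eta(X)\},\qquad \eta(X)=\sum_{j=0}^kA_jF_j,\qquad A_jF=\int_TF\{t,X^{(j)}(t)\}\,dt,\tag{2}$$

where $k\ge1$ and $g$ is known and strictly increasing. Surfaces linear in their second argument give (1). A single term gives the functional generalized additive model of McLean et al. [15] and Müller, Wu and Yao [17]. For that model, Wang and Ruppert [25] obtained the minimax prediction rate in terms of the eigenvalues of an associated operator.

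For scalar covariates, the theory of Stone [20,21] rests on the inequality $\operatorname{Var}(\sum_jV_j)\ge\kappa\sum_j\operatorname{Var}(V_j)$ between additive components. Stone derives it from a joint density bounded away from zero and infinity. Conditions of this kind also underlie the oracle results of Horowitz, Klemelä and Mammen [10], van de Geer and Muro [23] and Wahl [24].

No such density condition is available for $(X,X')$. For Gaussian variables and processes, Guo and Zhang [7], extending Lancaster [13], proved that the extreme eigenvalues of nonlinear correlation operators equal the linear ones. Here the linear lower bound is zero, so their result does not separate the components.

Our main result is that Stone's inequality nevertheless holds in (2) modulo linear functionals, for every Gaussian curve whose reproducing kernel Hilbert space (RKHS) is a Sobolev space of order $r>k+1/2$. Neither stationarity of $X$ nor smoothness of the $F_j$ is needed. Some limit on the smoothness of $X$ is necessary, since the inequality fails for nonconstant entire curves. We then obtain an oracle theorem for Gaussian errors and, under smoothness and support conditions, optimal rates for the separate surfaces. To our knowledge, these are the first results of this kind for the nonlinear effects of a curve and its derivatives.

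Section 2 presents the inequality and its consequences for identifiability. Estimators and rates are given in Section 3, and two examples in Section 4. Section 5 contains the proofs and Section 6 some final remarks.

## 2. Generalized functional additive model with derivatives

For real $\nu\ge0$, let $W^\nu$ be the $L^2$-Sobolev space of order $\nu$ on $T$, with norm $\|\cdot\|_\nu$. Fix $r>k+1/2$ and put $\nu_j=r-j$.

**(H.1)** $X$ is Gaussian with $C^k$ paths, and the RKHS of its covariance is $W^r$, with an equivalent norm.

The mean may be any $C^k$ function. The assumption holds for stationary processes with spectral density of order $(1+\tau^2)^{-r}$, such as Matérn processes. It holds for integrated Brownian motions with independent Gaussian initial values. It is preserved by smooth diffeomorphisms of $T$ and by multiplication by smooth positive functions.

A measurable surface $F_j$ is *admissible* if $\int_TE[F_j\{t,X^{(j)}(t)\}^2]dt<\infty$. For Gaussian $X$, let $\mathcal L$ be the closed span in $L^2(P)$ of the constants and the variables $X(t)$. Put

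$$[Z]=\inf_{\ell\in\mathcal L}\{E(Z-\ell)^2\}^{1/2}.$$

Thus $[Z]^2$ is the part of the variance of $Z$ that no functional linear model explains.

**Theorem 1.** *Under (H.1) there is $\kappa\in(0,1]$, depending only on $k$ and on the covariance of $X$, such that for all admissible $F_0,\dots,F_k$,*

$$\Big[\sum_{j=0}^kA_jF_j\Big]^2\ \ge\ \kappa\sum_{j=0}^k[A_jF_j]^2.\tag{3}$$

*Moreover, $[A_jF_j]=0$ if and only if $F_j(t,x)=a(t)+b(t)x$ almost everywhere, for some functions $a$ and $b$.*

One cannot replace $[\cdot]^2$ by the variance, because $\int\phi'X+\int\phi X'=0$ for every smooth $\phi$ vanishing at $0$ and $1$.

**Corollary 1.** *(i) Under (H.1), if the $F_l$ in (2) are admissible, then all admissible $\tilde F_l$ satisfy*
$$E\Big\{\eta(X)-\sum_{l\ne j}A_l\tilde F_l\Big\}^2\ge\kappa[A_jF_j]^2.$$

*(ii) Let $X=G+U$, where $G$ satisfies (H.1) and $U$ is any independent process with $C^k$ paths. If two admissible families $(F_j)$ and $(\tilde F_j)$ give the same $E(Y|X)$, then each $F_j-\tilde F_j$ is almost everywhere affine in $x$.*

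The variables $\alpha+\int\beta X$ are dense in $\mathcal L$. Hence a linear effect of a derivative can be approximated arbitrarily well using the curve alone. By (i), a nonlinear effect cannot be approximated within (2), even using all the other derivatives.

For very smooth curves the situation is different.

**Theorem 2.** *Let $X$ be centered Gaussian with $C^1$ paths. Suppose that the map $t\mapsto X(t)$ is nonconstant and extends to an entire function with values in complex $L^2(P)$. Then (3) with $k=1$ fails for every $\kappa>0$, even for surfaces $F_0=a(t)x^2$ and $F_1=b(t)x^2$ with continuous $a,b$.*

Theorem 2 covers the squared exponential covariance, band-limited processes, and finite polynomial or Fourier expansions.

## 3. Estimation and rates of convergence

We parametrize (2) by

$$\eta_\theta(X)=\alpha+\sum_{l=0}^k\int_T\beta_lX^{(l)}+\sum_{l=0}^kA_lf_l,\qquad\theta=(\alpha,\beta_0,\dots,\beta_k,f_0,\dots,f_k).$$

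The parameter belongs to a product Hilbert space $\mathbb H$, specified in each subsection. In both cases,

$$\eta_\theta(x)=\langle\theta,\Phi(x)\rangle,\qquad\|\Phi(x)\|\le C(1+\|x\|_k).$$

Let $\Theta$ be the centered ball of radius $R$ in $\mathbb H$. Fix an index $j$, and let $\Theta_j$ be the subset of $\Theta$ on which $\beta_l=0$ and $f_l=0$ for $l\ne j$. It is the model of an oracle who knows the other components.

The observations are independent copies of $(X,Y)$. A sequence $\mathcal R_n$ is a *lower rate on* $\Theta_j$ if, for some $c>0$ and all large $n$, every estimator satisfies
$$\sup_{\theta\in\Theta_j}P_\theta(\text{loss}\ge c\mathcal R_n)\ge c.$$
All $O_P$ statements are uniform over $\Theta$.

### 3.1. The contribution of one derivative

Here $\beta_l\in L^2(T)$ and $f_l\in\mathbb F_l$, where each $\mathbb F_l$ is an arbitrary RKHS on $T\times\mathbb R$ with a bounded continuous kernel. Define the trace class operator $\Gamma_j$ on $\mathbb F_j$ by $\langle\Gamma_jf,f\rangle=[A_jf]^2$. Denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$, and let $P_m$ project onto its first $m$ eigenvectors. Let $\hat\theta$ minimize

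$$\frac1n\sum_{i=1}^n\{Y_i-\eta_\theta(X_i)\}^2+\lambda\|\theta\|^2.$$

**Theorem 3.** *Assume (H.1) and $Y=\eta_\theta(X)+\epsilon$, where $\epsilon$ is a nondegenerate centered Gaussian variable independent of $X$. Put*
$$\mathcal R_n=\min_{m\ge0}(m/n+\mu_{m+1}),$$
*and suppose that $n\mathcal R_n/(\log n)^2\to\infty$. With $\lambda=\mathcal R_n$ and a minimizing $m$,*

$$[A_j(P_m\hat f_j-f_j)]^2=O_P(\mathcal R_n),$$

*where the loss is computed on an independent curve. For this loss, $\mathcal R_n$ is a lower rate on $\Theta_j$.*

*If $\mu_i\asymp i^{-b}$ with $b>1$, the rate $\mathcal R_n\asymp n^{-b/(b+1)}$ is attained by $\hat f_j$ itself, with $\lambda=n^{-b/(b+1)}$.*

The minimax rate therefore does not depend on the spaces $\mathbb F_l$, $l\ne j$. The projection $P_m$ uses the law of $X$, whereas the last estimator uses only $b$.

### 3.2. The surface of one derivative

We now allow a nonlinear link and non-Gaussian curves, and estimate $f_j$ itself. Put

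$$d_l=\max\Big\{2\nu_l+1,\ \frac{4\nu_l}{2\nu_l-1}\Big\},\qquad h_l=\frac{2\nu_l}{d_l}=\min\Big\{\frac{2\nu_l}{2\nu_l+1},\ \nu_l-\frac12\Big\}.$$

**(H.2)** $X=G+U$, where $G$ is centered and satisfies (H.1). The process $U$ is independent of $G$, has $C^k$ paths, and satisfies $E|U^{(l)}(t)-U^{(l)}(u)|^2\le C|t-u|^{2h_l}$ for $0\le l\le k$.

**(H.3)** The function $g$ is $C^2$, with $g'>0$ and $g'(z)+1/g'(z)+|g''(z)|\le Ce^{C|z|}$. Moreover, $\operatorname{Var}(Y|X)\le Ce^{C|\eta_\theta(X)|}$.

**(H.4)** For each $l$, $\beta_l\in W^{s_l}$ with $s_l>1$. The surface $f_l$ belongs to the Sobolev space of order $s_l$ on $T\times\mathbb R$ and vanishes for $|x|\ge x_0$, where $x_0>0$ is fixed. These spaces define $\mathbb H$. The target satisfies $s_j>\nu_j$. If $g$ is not affine, then also
$$\min_ls_l\ge1+(1+\max_ld_l/2)^{1/2}.$$

Assumption (H.3) covers Gaussian, logistic and Poisson regression, and gamma regression with logarithmic link.

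For convenience, suppose that there are $2n$ observations. Put $w(x)=\exp(-\|x\|_k^2)$, $w_i=w(X_i)$ and $\Phi_i=\Phi(X_i)$. Let $\mathcal G$ be a primitive of $g$, and let $\tilde\theta$ minimize over $\Theta$ the convex criterion

$$\sum_{i=n+1}^{2n}w_i^2\big[\mathcal G\{\eta_\theta(X_i)\}-Y_i\eta_\theta(X_i)\big].$$

With $\tilde\eta_i=\eta_{\tilde\theta}(X_i)$, make one penalized Newton step on the other half of the sample:

$$\hat\theta=\tilde\theta+\Big\{\frac1n\sum_{i=1}^nw_i^4g'(\tilde\eta_i)\,\Phi_i\otimes\Phi_i+\lambda\Big\}^{-1}\frac1n\sum_{i=1}^nw_i^4\{Y_i-g(\tilde\eta_i)\}\Phi_i.\tag{4}$$

For $M\ge1$, let $\Pi_M$ be the $L^2(T)$ projection onto the splines with $\lceil M\rceil$ equal knot intervals and a fixed degree larger than $r$ and all $s_l$. Define $\hat f_{j,N}$ by applying $\Pi_N$ to $\hat f_j$ in the variable $t$ and deleting the Fourier frequencies $|\xi|>N$ in the variable $x$.

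**Theorem 4.** *(i) Assume (H.2)–(H.4). With $N=n^{1/(2s_j+d_j)}$ and $\lambda=N/n$,*

$$\|\hat f_{j,N}-f_j\|^2_{L^2(T\times\mathbb R)}=O_P\big(n^{-2s_j/(2s_j+d_j)}\big).\tag{5}$$

*(ii) Suppose in addition that $X$ is centered stationary Gaussian, with spectral density between two positive multiples of $(1+\tau^2)^{-r}$. Suppose that $Y$ has conditional law $Q_{\eta_\theta(X)}$, where $\mathrm{KL}(Q_z,Q_{z'})\le C(z-z')^2$ for $|z|,|z'|\le1$. Then the rate in (5) is a lower rate on $\Theta_j$.*

The estimator uses the law of $X$ only through $r$. When $\nu_j\ge(1+\sqrt2)/2$, the rate is $n^{-2s_j/(2s_j+2\nu_j+1)}$. This is the rate of Hall and Horowitz [8] for the slope of a functional *linear* model with the single predictor $X^{(j)}$. In that range, neither the second argument of the surface nor the presence of the other derivatives changes the exponent.

## 4. Two examples

**Quadratic effects.** Let $X$ be centered stationary Gaussian with spectral density $\pi$, and put $\hat a(\tau)=\int_Ta(t)e^{i\tau t}dt$. Then

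$$\operatorname{Var}\Big(\int aX+\int bX'\Big)=\int|\hat a(\tau)+i\tau\hat b(\tau)|^2\pi(\tau)\,d\tau,$$

$$\Big[\int aX^2+\int bX'^2\Big]^2=2\iint|\hat a(\tau+\tau')-\tau\tau'\,\hat b(\tau+\tau')|^2\pi(\tau)\pi(\tau')\,d\tau\,d\tau'.$$

The first integrand can vanish identically for nonzero $a,b$. The second cannot, because $\tau+\tau'$ does not determine $\tau\tau'$.

These formulas also suggest why smoothness matters. With polynomial spectral tails, a large sum is typically due to one frequency, and the product remains variable. With Gaussian tails, both frequencies are close to half of the sum, and cancellation is nearly possible.

**Curve discrimination.** Take $k=1$, a logistic response, and a centered Matérn curve of index $5/2$, so that $r=3$. If (H.4) holds with $s_0=s_1=4$, the optimal rates are $n^{-8/15}$ for the level surface $f_0$ and $n^{-8/13}$ for the derivative surface $f_1$.

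## 5. Proofs

The positive constants $c,C$ may change from line to line. Unless indicated, they do not depend on $n$, on the parameter, or on the variables $q,\xi,M$ used below.

For $\nu>1/2$, we use the following standard facts. The space $W^\nu$ is a Banach algebra whose characters are the point evaluations. It is stable under composition with smooth functions. It embeds in $C^h$ when $0<h\le\nu-1/2$ and $h<1$.

Write $\|a\|_{-\nu}=\sup\{|\int a\phi|:\|\phi\|_\nu\le1\}$. Tensor products are Hilbert tensor products. The Hermite polynomials $H_q$ are orthonormal for the standard Gaussian law. For jointly Gaussian standard variables, $E\{H_q(Z)H_{q'}(Z')\}$ equals $(EZZ')^q$ if $q=q'$ and zero otherwise [11].

### 5.1. Two lemmas on Sobolev spaces

**Lemma 1.** *For $\nu>1/2$, pointwise multiplication extends to a bounded operator $\mathsf m:W^\nu\otimes W^\nu\to W^\nu$. For every $\varepsilon>0$, there is a bounded operator $Q$ on $W^\nu$ such that $I-Q$ has finite rank and*
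$$\|Q\phi\|_\infty\le\varepsilon\|\phi\|_\nu,\qquad\|\mathsf m(Q\otimes Q)\|\le\varepsilon.$$

**Proof.** Define $Q$ by applying a bounded extension to $2\pi$-periodic Sobolev functions, deleting the frequencies $|m|<L$, and restricting to $T$. Put $\pi_m=(1+m^2)^{-\nu}$ and $\varepsilon_L=\sum_{|m|\ge L}\pi_m$. The Cauchy–Schwarz inequality gives $\|Q\phi\|_\infty^2\le C\varepsilon_L\|\phi\|_\nu^2$.

Let $\sum'$ run over $m+m'=p$ with $|m|,|m'|\ge L$. One of $|m|,|m'|$ is at least $|p|/2$, so $\sum'\pi_m\pi_{m'}\le C\varepsilon_L\pi_p$. Hence

$$\sum_p\pi_p^{-1}\Big|{\sum}'c_{mm'}\Big|^2\le C\varepsilon_L\sum_{m,m'}\frac{|c_{mm'}|^2}{\pi_m\pi_{m'}}.$$

Taking $L=0$ proves that $\mathsf m$ is bounded. Taking $L$ large proves the rest. ∎

For $\nu,\nu'>1/2$, let $\mathcal B=\mathcal B(\nu,\nu')$ be the space of continuous complex kernels $K$ on $T^2$ such that

$$\Big|\iint K(t,u)a(t)b(u)\,dt\,du\Big|\le C\|a\|_{-\nu}\|b\|_{-\nu'}\qquad(a,b\in L^2).$$

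Let $\|K\|_{\mathcal B}$ be the least such $C$. The next lemma is a nonstationary analogue of the bounds on convolution powers of heavy-tailed laws, which Chover, Ney and Wainger [4] also treated by Banach algebra methods.

**Lemma 2.** *The space $\mathcal B$ is closed under pointwise products, and $\|K^q\|_{\mathcal B}^{1/q}\to\|K\|_\infty$ for every $K\in\mathcal B$.*

**Proof.** Let $\delta_t\in W^\nu$ represent evaluation at $t$, and use primes for objects attached to $W^{\nu'}$. The vectors $\int a(t)\delta_t\,dt$ are dense and have norm $\|a\|_{-\nu}$. Thus $K(t,u)=\langle D\delta_t,\delta'_u\rangle$ identifies $\mathcal B$ isometrically with the bounded operators $D:W^\nu\to W^{\nu'}$.

Since $\mathsf m^*\delta_t=\delta_t\otimes\delta_t$, a product of two kernels corresponds to $\mathsf m'(D_1\otimes D_2)\mathsf m^*$. After equivalent renorming, $\mathcal B$ is therefore a commutative unital Banach algebra. Its spectral radius, denoted spr, is subadditive and dominates $\|\cdot\|_\infty$. It remains to prove that $\operatorname{spr}K\le\|K\|_\infty$.

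First let $K_0(t,u)=\sum_i\phi_i(t)\psi_i(u)$ be a finite sum, with $\phi_i\in W^\nu$ and $\psi_i\in W^{\nu'}$. A character of $\mathcal B$ restricts to a point evaluation on each of the two Sobolev algebras. It therefore maps $K_0$ to one of its values, and $\operatorname{spr}K_0\le\|K_0\|_\infty$.

For general $K$, take $Q,Q'$ from Lemma 1 and let $K_1$ correspond to $Q'DQ^*$. Then $K_0=K-K_1$ is a finite sum as above, and $\|K_1\|_\infty\le\varepsilon^2\|D\|$. The kernel $K_1^2$ corresponds to

$$\mathsf m'(Q'\otimes Q')\,(D\otimes D)\,\{\mathsf m(Q\otimes Q)\}^*,$$

which has norm at most $\varepsilon^2\|D\|^2$. Thus $\operatorname{spr}K_1\le C\varepsilon\|D\|$, and
$$\operatorname{spr}K\le\|K\|_\infty+(\varepsilon^2+C\varepsilon)\|D\|.$$
Let $\varepsilon\to0$. ∎

### 5.2. Proof of Theorem 1 and Corollary 1

Let $\mathcal H$ be the RKHS of $X$, and let $e_j(t)\in\mathcal H$ represent $x\mapsto x^{(j)}(t)$. These vectors are continuous in $t$, and

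$$K_{jl}(t,u):=\operatorname{Cov}\{X^{(j)}(t),X^{(l)}(u)\}=\langle e_j(t),e_l(u)\rangle.$$

Put $\sigma_j(t)=\|e_j(t)\|>0$ and expand

$$F_j\{t,EX^{(j)}(t)+\sigma_j(t)z\}=\sum_{q\ge0}a_{jq}(t)\sigma_j(t)^qH_q(z),\qquad a_{jq}\in L^2(T).$$

The terms $q\le1$ contribute an element of $\mathcal L$, and the others are orthogonal to $\mathcal L$. With $S_{jq}a=\int_Ta(t)e_j(t)^{\otimes q}dt$, we obtain

$$\Big[\sum_jA_jF_j\Big]^2=\sum_{q\ge2}\Big\|\sum_jS_{jq}a_{jq}\Big\|^2.\tag{6}$$

It suffices to find $\kappa>0$, independent of $q\ge2$, such that

$$\Big\|\sum_ju_j\Big\|^2\ge\kappa\sum_j\|u_j\|^2\qquad\text{for all }u_j=S_{jq}a_j,\quad a_j\in L^2.\tag{7}$$

Differentiation of order $j$ is bounded from $\mathcal H$ to $W^{\nu_j}$. Thus $\|S_{j1}a\|\le C\|a\|_{-\nu_j}$, and $K_{jl}\in\mathcal B(\nu_j,\nu_l)$. Let $J_j:W^{\nu_j}\to\mathcal H$ be $j$-fold integration from $0$, which is also bounded.

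*Step 1: a fixed order $q\ge2$.* Lemma 2 applied to $K_{jj}$ gives $\|u_j\|\le C_q\|a_j\|_{-\nu_j}$. For $\|\phi\|_{\nu_j}\le1$, consider

$$z=J_j\phi\otimes(J_j1)^{\otimes(q-1)},\qquad\|z\|\le C_q.$$

The function $J_j1$ is a polynomial of degree $j$. Hence $\langle z,e_l(t)^{\otimes q}\rangle$ equals $\phi(t)$ for $l=j$ and vanishes for $l>j$. This is where $q\ge2$ is used. It follows that
$$\int a_j\phi=\Big\langle z,\sum_lu_l\Big\rangle-\sum_{l<j}\langle z,u_l\rangle,$$
and therefore

$$\|u_j\|\le C_q\|a_j\|_{-\nu_j}\le C_q'\Big(\Big\|\sum_lu_l\Big\|+\sum_{l<j}\|u_l\|\Big).$$

Induction on $j$ gives (7) with a constant $\kappa_q>0$. Taking $a_l=0$ for $l\ne j$ shows that $S_{jq}$ is injective. With (6), this proves the last assertion of the theorem.

*Step 2: large orders.* For $j\ne l$, the vectors $e_j(t)$ and $e_l(u)$ are linearly independent. By compactness,

$$\rho:=\max_{j\ne l}\ \sup_{t,u}\frac{|K_{jl}(t,u)|}{\sigma_j(t)\sigma_l(u)}<1.$$

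Choose $\delta\in(\sqrt\rho,1)$ and smooth functions $v_j$ with $\delta<v_j\sigma_j\le1$. Replace $e_j$ by $v_je_j$, and redefine $K_{jl}$ and $S_{jq}$ accordingly. The ranges of the $S_{jq}$ are unchanged. We still have $K_{jl}\in\mathcal B(\nu_j,\nu_l)$, and now $\|K_{jl}\|_\infty\le\rho$ for $j\ne l$.

Fix $j$. Since $e_j$ is continuous and $\|e_j(t)\|>\delta$, there are a finite smooth partition of unity $(\chi_i)$ and unit vectors $z_i\in\mathcal H$ such that
$$\omega_i(t):=\langle z_i,e_j(t)\rangle>\delta\qquad\text{on the support of }\chi_i.$$
Composing $\omega_i\in W^{\nu_j}$ with a suitable smooth function gives $y_i\in W^{\nu_j}$ such that $y_i\omega_i=1$ on this support and $\|y_i\|_\infty<1/\delta$. The spectral radius formula in $W^{\nu_j}$ yields $\|y_i^q\|_{\nu_j}\le C\delta^{-q}$.

For $\|\phi\|_{\nu_j}\le1$, the tensor

$$z=\sum_iJ_j(\chi_i\phi\,y_i^{q-1}/v_j)\otimes z_i^{\otimes(q-1)}$$

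satisfies $\langle z,e_j(t)^{\otimes q}\rangle=\phi(t)$ and $\|z\|\le C\delta^{-q}$. Thus $\|a_j\|_{-\nu_j}\le C\delta^{-q}\|u_j\|$. For $j\ne l$, we conclude that

$$|\langle u_j,u_l\rangle|\le C\delta^{-2q}\|K_{jl}^q\|_{\mathcal B}\,\|u_j\|\,\|u_l\|.$$

By Lemma 2 and $\rho<\delta^2$, the coefficient tends to zero. It is at most $1/(2k)$ for $q\ge q_0$, and then (7) holds with constant $1/2$. The finitely many remaining orders are covered by Step 1. The constants do not involve the mean of $X$, so Theorem 1 is proved.

Part (i) of Corollary 1 follows by applying (3) to the differences of the surfaces. For (ii), injectivity of $g$ gives $\sum_jA_j(F_j-\tilde F_j)=0$ almost surely. By Fubini's theorem, this identity and admissibility hold conditionally on almost every value $u$ of $U$. Apply Theorem 1 to $G+u$ for one such value. ∎

### 5.3. Proof of Theorem 2

Let $e(z)$ be the entire extension of $t\mapsto X(t)$. Let $V_0$ and $V_1$ be the closed complex spans of the tensors $e(t)^{\otimes2}$ and $e'(t)^{\otimes2}$, $t\in T$, respectively. We have
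$$\Big[\int aX^2+\int bX'^2\Big]^2=2\Big\|\int ae^{\otimes2}+\int be'^{\otimes2}\Big\|^2.$$

Suppose that (3) holds for these surfaces with some $\kappa\in(0,1)$. Taking closures and separating real and imaginary parts gives $\|u+v\|^2\ge\kappa(\|u\|^2+\|v\|^2)$ on $V_0\times V_1$. Hence $|\langle u,v\rangle|\le(1-\kappa)\|u\|\|v\|$ there.

By the identity theorem, $e(z)^{\otimes2}\in V_0$ and $e'(z)^{\otimes2}\in V_1$ for every $z\in\mathbb C$. Therefore

$$|\langle e'(z),e(z)\rangle|^2\le(1-\kappa)\|e(z)\|^2\|e'(z)\|^2\qquad(z\in\mathbb C).$$

With $S=1+\|e\|^2$, it follows that

$$\partial\bar\partial S^{-\kappa}=-\kappa S^{-\kappa-2}\big\{S\|e'\|^2-(1+\kappa)|\langle e',e\rangle|^2\big\}\le0.$$

A positive superharmonic function on the plane is constant. So $S$ is constant and $\|e'\|^2=\partial\bar\partial S=0$, which contradicts the assumption. ∎

### 5.4. Proof of Theorem 3

We first record three standard tools, which also serve for Theorem 4. Let $\Psi_i=\Psi(X_i)\in\mathbb H$, and put $\Gamma=E(\Psi_1\otimes\Psi_1)$ and $\hat\Gamma=n^{-1}\sum_i\Psi_i\otimes\Psi_i$.

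*Concentration.* If $\|\Psi\|^2\le L_n$ and $n\lambda/(L_n\log n)\to\infty$, then

$$\hat\Gamma+\lambda\succeq c(\Gamma+\lambda)\tag{8}$$

with $c=1/2$ and probability tending to one, uniformly in the law of $\Psi$. This is a consequence of the operator Bernstein inequality; see [16] and [19, Lemma 3.6].

*Ridge bound.* Let

$$z=(\hat\Gamma+\lambda)^{-1}\Big\{\lambda\vartheta+\frac1n\sum_i\Psi_i(\epsilon_i+\varrho_i)\Big\}.$$

Suppose that $\|\vartheta\|\le C$ and that $\varrho_i$ is a function of $X_i$. Suppose also that, given the curves, the $\epsilon_i$ are independent and centered with bounded variances. For a bounded operator $B$, put $\Sigma_B=B(\Gamma+\lambda)^{-1}B^*$. On the event (8),

$$E(\|Bz\|^2\mid X_1,\dots,X_n)\le C\Big\{\|\Sigma_B\|\Big(\lambda+\frac1n\sum_i\varrho_i^2\Big)+\frac{\operatorname{tr}\Sigma_B}n\Big\}.\tag{9}$$

Indeed, after multiplication by $(\hat\Gamma+\lambda)^{-1/2}$, the vectors $\lambda\vartheta$ and $n^{-1}\sum\Psi_i\varrho_i$ have squared norms at most $\lambda\|\vartheta\|^2$ and $n^{-1}\sum\varrho_i^2$. The remaining vector $n^{-1}\sum\Psi_i\epsilon_i$ has conditional covariance at most $C\hat\Gamma/n$.

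*Assouad's lemma* [22, Theorem 2.12]. Suppose that the loss is a squared semidistance. Let $\theta_\omega\in\Theta_j$, $\omega\in\{0,1\}^m$, have pairwise losses at least $\delta$ times the Hamming distance. If the Kullback–Leibler divergences between the sample laws of neighbours are bounded, then $m\delta$ is a lower rate. The form in probability follows from the usual one because the Hamming loss is at most $m$.

*Upper bound.* Take $\Psi=\Phi$, $\vartheta=-\theta$ and $\varrho_i=0$, so that $z=\hat\theta-\theta$. By Fernique's theorem, discarding the curves with $\|\Phi\|^2>C\log n$ changes $\Gamma$ by at most $1/n$ in norm, for large $C$. It can only decrease $\hat\Gamma$. Thus (8) holds with $c=1/4$ and probability tending to one.

For any $\vartheta\in\mathbb H$ with $j$th surface $f$, Theorem 1 gives

$$\langle(\Gamma+\lambda)\vartheta,\vartheta\rangle\ge\kappa\langle(\Gamma_j+\lambda)f,f\rangle.$$

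Consequently, $B\vartheta=Df$ implies $\Sigma_B\preceq\kappa^{-1}D(\Gamma_j+\lambda)^{-1}D^*$.

For $D=\Gamma_j^{1/2}P_m$, the bound (9) is $C(\lambda+m/n)$. The projection error is at most $R^2\mu_{m+1}$. For $D=\Gamma_j^{1/2}$, the bound is $C\{\lambda+n^{-1}\sum_i\mu_i/(\mu_i+\lambda)\}$, which gives the last assertion.

*Lower bound.* Let $m$ now be the largest integer with $\mu_m\ge m/n$. Then $\mathcal R_n\le3m/n$. With $\varphi_i$ the orthonormal eigenvectors of $\Gamma_j$, put

$$f_\omega=cn^{-1/2}\sum_{i\le m}\omega_i\mu_i^{-1/2}\varphi_i,\qquad\text{so that }\|f_\omega\|\le c.$$

The Hermite coefficients of $f_\omega$ of orders $0$ and $1$ are bounded by $C\|f_\omega\|_\infty$. Choose $\alpha$ and $\beta_j$ to cancel their contributions. For small $c$ the resulting parameters lie in $\Theta_j$, and

$$E(\eta_\omega-\eta_{\omega'})^2=[A_j(f_\omega-f_{\omega'})]^2=\frac{c^2}n\sum_i|\omega_i-\omega_i'|.$$

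Assouad's lemma shows that $m/n$ is a lower rate. ∎

### 5.5. A stability estimate

Put $\|\vartheta\|_*^2=E\{w(X)^5\eta_\vartheta(X)^2\}$ and $\langle\xi\rangle=1+|\xi|$. For a surface $f$, write $f^\xi(t)=\int f(t,x)e^{-i\xi x}dx$.

**Proposition 1.** *Assume (H.2) and (H.4). Let $f$ be the $l$th surface of $\vartheta\in\mathbb H$, and let $0<s\le s_l$. There is $C_0\ge1$, independent of $\vartheta$, such that for all $\xi\in\mathbb R$ and $M\ge C_0\langle\xi\rangle^{1/h_l}$,*

$$\|f^\xi\|_0^2\le C\big\{M^{2\nu_l}\langle\xi\rangle^{-2}\|\vartheta\|_*^2+M^{-2s}\|f^\xi\|_s^2\big\}.\tag{10}$$

**Proof.** Write $\nu=\nu_l$ and $h=h_l$. We use the standard spline estimates [5]

$$\|\phi-\Pi_M\phi\|_0\le CM^{-s}\|\phi\|_s,\qquad\|\Pi_M\phi\|_a\le CM^a\|\phi\|_0\quad(0\le a\le r),\tag{11}$$

$$\|\phi-\Pi_M\phi\|_0^2\le CM\iint_{|t-u|\le C/M}|\phi(t)-\phi(u)|^2\,dt\,du.\tag{12}$$

The last one follows by comparing $\phi$ with the spline whose B-spline coefficients are local averages of $\phi$.

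*Step 1: reduction to one stationary process.* Choose an event of positive probability on which $\|U\|_{C^k}$ is bounded by a constant. On it, $w(X)^5\ge c\exp(-10\|G\|_k^2)$.

Weight the law of $G$ by this exponential and normalize. The Karhunen–Loève expansion in $W^k$ shows that the result is the law of a centered Gaussian process $\tilde G$ with squared RKHS norm $\|x\|_{\mathcal H}^2+20\|x\|_k^2$. So $\tilde G$ satisfies (H.1). With $\tilde U$ an independent copy of $U$ conditioned on the event,

$$\|\vartheta\|_*^2\ge cE\{\eta_\vartheta(\tilde G+\tilde U)^2\}.\tag{13}$$

Apply Theorem 1 conditionally on $\tilde U$. The conditional second moment in (13) is at least $\kappa$ times that of
$$\int f(t,\tilde G^{(l)}+\tilde U^{(l)})\,dt-a-\int b\,\tilde G^{(l)},$$
where the constant $a$ and the function $b$ depend on $\tilde U$.

The RKHS of $\tilde G^{(l)}$ is $W^\nu$. By Aronszajn's inclusion theorem [2], its covariance dominates that of a centered stationary Gaussian process $Z$ with spectral density $c(1+\tau^2)^{-\nu}$, for small $c$. Thus $\tilde G^{(l)}$ has the law of $Z+Z_1$, with $Z_1$ independent, centered and Gaussian. Since $W^\nu\subset C^h$, both processes have mean squared increments at most $C|t-u|^{2h}$. In particular they have continuous versions.

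Condition also on $Z_1$, and restrict to an event of positive probability on which it is bounded by a constant. We obtain

$$\|\vartheta\|_*^2\ge cE\{D(V)^2\}.\tag{14}$$

Here $D(v)$ is the $L^2$ distance of $\int f\{t,Z(t)+v(t)\}dt$ from the affine functionals of $Z$. The random function $V$ is uniformly bounded and satisfies $E|V(t)-V(u)|^2\le C|t-u|^{2h}$.

*Step 2: convolution powers.* Let $\sigma^2$ be the variance of $Z$, $\rho$ its correlation function, and $\pi$ its normalized spectral density. We claim that

$$\pi^{*q}(\tau)\ge cq\,(|\tau|+q^{1/(2h)})^{-2\nu}.\tag{15}$$

Let $\zeta_1,\dots,\zeta_{q-1}$ be independent with density $\pi$. We have $1-\rho(t)^m\le Cm|t|^{2h}$. By the truncation inequality for characteristic functions [12], the probability that their sum or one of them exceeds $y$ in absolute value is at most $Cqy^{-2h}$. This is at most $1/2$ when $y=\tau/3$ and $\tau\ge C_1q^{1/(2h)}$.

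In the integral defining $\pi^{*q}(\tau)$, the $q$ regions where exactly one specified variable exceeds $\tau/3$ in absolute value are disjoint. Hence $\pi^{*q}(\tau)\ge(q/2)\pi(4\tau/3)$ for these $\tau$. Convolutions of symmetric unimodal densities are symmetric unimodal, so (15) follows for all $\tau$.

*Step 3: a test function.* Fix a value $v$ of $V$ and expand $f\{t,x+v(t)\}=\sum_qa_q(t)H_q(x/\sigma)$. Then

$$D(v)^2=\sum_{q\ge2}D_q^2,\qquad D_q^2=\int|\hat a_q(\tau)|^2\pi^{*q}(\tau)\,d\tau.$$

Extend $\phi\in W^\nu$ to $\mathbb R$ by an operator bounded in both the $L^2$ and Sobolev norms. Parseval's identity, the Cauchy–Schwarz inequality and (15) give

$$\Big|\int_Ta_q\bar\phi\Big|^2\le CD_q^2\big(q^{-1}\|\phi\|_\nu^2+q^{\nu/h-1}\|\phi\|_0^2\big).\tag{16}$$

The shifted surface vanishes for $x$ outside a bounded interval $I$ that does not depend on $v$. Choose a second primitive of $e^{-i\xi x}$, namely $-e^{-i\xi x}/\xi^2$ if $|\xi|\ge1$, and $\int_0^x(x-y)e^{-i\xi y}dy$ otherwise. Multiply it by a fixed smooth cutoff equal to $1$ on $I$, and call the result $\psi_\xi$. Then

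$$y_v(t):=e^{i\xi v(t)}f^\xi(t)=\int f\{t,x+v(t)\}\psi_\xi''(x)\,dx=\sum_{q\ge2}a_q(t)c_q,$$

where two integrations by parts give

$$c_q=\sigma^{-2}\sqrt{q(q-1)}\int\psi_\xi(x)H_{q-2}(x/\sigma)\,dx.$$

These integrals are the Hermite coefficients of $\psi_\xi$ divided by the $N(0,\sigma^2)$ density. That function has a fixed compact support, and its derivative of order $m$ is $O(\langle\xi\rangle^{m-2})$. Applying powers of the Ornstein–Uhlenbeck operator to it yields

$$\sum_{q\ge2}q^a|c_q|^2\le C_a\langle\xi\rangle^{2a}$$

for $a=-2,0,2,\dots$. Hölder's inequality extends this to all $a\ge-2$. Together with (16), it gives

$$\Big|\int y_v\bar\phi\Big|^2\le CD(v)^2\langle\xi\rangle^{-2}\big(\|\phi\|_\nu^2+\langle\xi\rangle^{2\nu/h}\|\phi\|_0^2\big).$$

Take $\phi=\Pi_My_v$ and use (11) and (14). Then

$$E\|\Pi_My_V\|_0^2\le CM^{2\nu}\langle\xi\rangle^{-2}\|\vartheta\|_*^2.\tag{17}$$

*Step 4: removing the shift.* Let $0<\varepsilon<1$, $C_0\ge1/\varepsilon$ and $\phi=\Pi_{\varepsilon M}f^\xi$. Since $|y_V|=|f^\xi|$,

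$$\|f^\xi\|_0\le\|\Pi_My_V\|_0+\|f^\xi-\phi\|_0+\|(I-\Pi_M)(e^{i\xi V}\phi)\|_0.$$

The increment of $e^{i\xi V}\phi$ between $t$ and $u$ is at most $|\xi||\phi(t)||V(t)-V(u)|+|\phi(t)-\phi(u)|$. By (11) and (12), the last term in the display has second moment at most
$$C(\xi^2M^{-2h}+\varepsilon^2)\|f^\xi\|_0^2.$$
Choose $\varepsilon$ small and then $C_0$ large, so that this term is absorbed by the left side. Now (11) and (17) give (10). ∎

### 5.6. Proof of Theorem 4

Write $s,\nu,d,h$ for $s_j,\nu_j,d_j,h_j$.

*Step 1: the Newton step.* Condition on the half-sample defining $\tilde\theta$. Put $\Delta=\eta_{\tilde\theta-\theta}$, $\eta_i=\eta_\theta(X_i)$ and $g_i'=g'(\tilde\eta_i)$. By (4), $\hat\theta-\theta$ is the vector $z$ in (9), with $\vartheta=\tilde\theta-\theta$ and

$$\Psi_i=w_i^2\sqrt{g_i'}\,\Phi_i,\qquad\epsilon_i=\frac{w_i^2\{Y_i-g(\eta_i)\}}{\sqrt{g_i'}},\qquad\varrho_i=\frac{w_i^2\{g(\eta_i)-g(\tilde\eta_i)+g_i'\Delta(X_i)\}}{\sqrt{g_i'}}.$$

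Any positive power of $w(x)$ absorbs a factor $e^{C\|x\|_k}$. By (H.3), the $\Psi_i$ and the conditional variances of the $\epsilon_i$ are therefore bounded. Likewise, $\langle\Gamma\vartheta,\vartheta\rangle\ge c\|\vartheta\|_*^2$ on $\mathbb H$. Since $n\lambda=N$, the event (8) has probability tending to one.

Let $f$ be the $j$th surface of an arbitrary $\vartheta\in\mathbb H$. Its bounded support gives $\|f^\xi\|_s\le C\|\vartheta\|$. Apply (10) with

$$M=\max\big\{(\langle\xi\rangle^2/\lambda)^{1/(2\nu+2s)},\ C_0\langle\xi\rangle^{1/h}\big\}.$$

We obtain $\|f^\xi\|_0^2\le\Lambda(\xi)\langle(\Gamma+\lambda)\vartheta,\vartheta\rangle$, where

$$\Lambda(\xi)=C\big\{\lambda^{-\nu/(\nu+s)}\langle\xi\rangle^{-2s/(\nu+s)}+\langle\xi\rangle^{d-2}\big\}.$$

For $B\vartheta=\Pi_Nf^\xi$, the operator $\Sigma_B$ has norm at most $\Lambda(\xi)$ and rank at most $CN$. Integrate (9) over $|\xi|\le N$, use Plancherel's identity, and add the approximation error $CN^{-2s}$. On the event (8), the conditional mean of the loss in (5) is at most

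$$CN^{-2s}+C\Big(\lambda+\frac1n\sum_i\varrho_i^2\Big)\int_{-N}^N\Lambda(\xi)\,d\xi.$$

Since $s>\nu$, the integral is at most $C(\lambda^{-\nu/(\nu+s)}+N^{d-1})$. Moreover, $\lambda=N^{1-2s-d}\le N^{-2s-2\nu}$. Thus $\lambda\int_{-N}^N\Lambda\le CN^{-2s}$, and (5) follows once we show that

$$\frac1n\sum_i\varrho_i^2=O_P(1/n).\tag{18}$$

If $g$ is affine, then $\varrho_i=0$. The next two steps treat the other case.

*Step 2: prediction error of $\tilde\theta$.* Put $s_*=\min_ls_l$, $d_*=\max_ld_l$ and $\delta=n^{-s_*/(s_*+1)}$. Let $\Gamma^\circ=E(w^3\Phi\otimes\Phi)$, and let $\hat\Gamma^\circ$ be its empirical version on the half-sample defining $\tilde\theta$.

By (H.2), the variables $X^{(l)}(t)$ have uniformly bounded densities. The quadratic form of $\Gamma^\circ$ is therefore bounded by a constant times the squared $L^2$ norm of the parameter. By the singular value estimates for Sobolev embeddings on an interval and a rectangle, its eigenvalues are $O(i^{-s_*})$. Hence

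$$\operatorname{tr}\{\Gamma^\circ(\Gamma^\circ+\delta)^{-1}\}\le C\delta^{-1/s_*}=Cn\delta.$$

For $\vartheta=\tilde\theta-\theta$, the first order condition on the convex set $\Theta$ and (H.3) give

$$c\langle\hat\Gamma^\circ\vartheta,\vartheta\rangle\le\langle\vartheta,z^\circ\rangle,\qquad z^\circ=\frac1n\sum_{i>n}w_i^2\{Y_i-g(\eta_i)\}\Phi_i.$$

The covariance of $z^\circ$ is at most $C\Gamma^\circ/n$, so $E\|(\Gamma^\circ+\delta)^{-1/2}z^\circ\|^2\le C\delta$. Put $y^2=\langle(\Gamma^\circ+\delta)\vartheta,\vartheta\rangle$. Applying (8) to $\Gamma^\circ$ and using $\|\vartheta\|\le2R$, we get $y^2\le y\,O_P(\delta^{1/2})+C\delta$ with probability tending to one. Consequently,

$$\|\vartheta\|_*^2\le E_X\{w(X)^3\Delta(X)^2\}=O_P(\delta),\tag{19}$$

where $E_X$ integrates over an independent curve.

*Step 3: uniform error of $\tilde\theta$.* In this step, $\alpha,\beta_l,f_l$ denote the coordinates of $\vartheta=\tilde\theta-\theta$. Put
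$$L=\delta^{-1/(2s_*+d_*)},\qquad p=\frac{2s_*-2}{2s_*+d_*}.$$

Apply (10) with smoothness $s_*$ and $M=C_0(1+L)^{1/h_l}$. Integrating over $|\xi|\le L$ and bounding the remaining frequencies by smoothness gives

$$\|f_l\|_{L^2}^2\le C(L^{d_*}\|\vartheta\|_*^2+L^{-2s_*})=O_P(L^{-2s_*}).$$

On Sobolev balls of order $s_*>1$ in two variables, interpolation gives $\|f\|_\infty\le C\|f\|_{L^2}^{1-1/s_*}$. Thus $\|f_l\|_\infty^2=O_P(\delta^p)$.

We next bound the linear part $\ell(x)=\sum_l\int\beta_lx^{(l)}$. By (13), there is a function $u$ such that $E\{\Delta(\tilde G+u)^2\}\le C\|\vartheta\|_*^2$. The first order Hermite term of $\Delta(\tilde G+u)$ is $\sum_l\int(\beta_l+a_l)\tilde G^{(l)}$, with $\|a_l\|_\infty\le C\|f_l\|_\infty$. Its standard deviation is the norm of the corresponding functional on the RKHS of $\tilde G$. Therefore

$$|\ell(x)|\le C\|\vartheta\|_*\|x\|_r+C\sum_l\|f_l\|_\infty\|x\|_k\qquad(x\in W^r).\tag{20}$$

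For $x\in W^k$, let $x_2$ be the $k$-fold integral from $0$ of $(I-\Pi_L)x^{(k)}$, and put $x_1=x-x_2$. By (11),
$$\|x_1\|_k\le C\|x\|_k,\qquad\|x_1\|_r\le CL^{\nu_k}\|x\|_k.$$
By Fubini's theorem, $\ell(x_2)=\int\bar\beta\,(I-\Pi_L)x^{(k)}$ for some $\bar\beta$ with $\|\bar\beta\|_{s_*}\le C$. Hence $|\ell(x_2)|\le CL^{-s_*}\|x\|_k$.

Apply (20) to $x_1$ and use $2\nu_k\le d_*$. Uniformly in $x$, this gives

$$|\Delta(x)-\alpha|^2\le O_P(\delta^p)(1+\|x\|_k)^2.$$

Then (19) yields $\alpha^2=O_P(\delta^p)$, so the same bound holds for $\Delta(x)^2$.

By Taylor's formula, $\varrho_i^2\le Cw_i^4e^{C\|X_i\|_k}\Delta(X_i)^4$. Its conditional mean is therefore at most
$$O_P(\delta^p)\,E_X(w^3\Delta^2)=O_P(\delta^{1+p}).$$
The last condition of (H.4) is equivalent to $p\ge1/s_*$, that is, to $\delta^{1+p}\le1/n$. This proves (18) and part (i).

*Step 4: the lower bound.* Let $\sigma^2$, $\rho$ and $\pi$ now be the variance, correlation function and normalized spectral density of $X^{(j)}$. For $f(t,x)=\phi(t)\chi(x)$ with $\int\phi=0$,

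$$E(A_jf)^2=\sum_{q\ge1}c_q^2\iint\phi(t)\phi(u)\rho(t-u)^q\,dt\,du,\tag{21}$$

where the $c_q$ are the coefficients of $\chi$ in the basis $H_q(\cdot/\sigma)$.

Take an integer $N\asymp n^{1/(2s+d)}$ and an integer $m\ge\max\{\nu,1/(2\nu-1)\}$. Let $\psi$ be a nonzero smooth function with compact support in $(0,1)$, and put $\phi_i(t)=\psi^{(m)}(Nt-i)$ for $0\le i<N$. We construct surfaces with disjoint supports, each satisfying $E(A_jf)^2\le CN^{-d}$.

Suppose first that $d=2\nu+1$. Use the $N$ surfaces $\phi_i(t)\chi(x)$, where $\chi$ is a fixed nonzero smooth function supported in $(-x_0,x_0)$. If $q$ numbers sum to $\tau$, one has absolute value at least $|\tau|/q$. Thus

$$\pi^{*q}(\tau)\le q\sup_{|y|\ge|\tau|/q}\pi(y)\le Cq^{2\nu+1}|\tau|^{-2\nu}.$$

The double integral in (21) equals $\int|\hat\phi_i|^2\pi^{*q}$, which is at most $Cq^{2\nu+1}N^{-2\nu-1}$ because $m\ge\nu$. The $c_q$ decrease faster than every power of $q$, so the required bound follows.

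Suppose next that $d=2+2/(2\nu-1)>2\nu+1$. Use the $N^2$ surfaces $\phi_i(t)\phi_{i'}(x/x_0)$. For $0<|t|\le1$, integrating $1-\cos(\tau t)$ over $1/|t|\le\tau\le2/|t|$ gives $1-\rho(t)\ge c|t|^{2\nu-1}$. Also $\rho>-1$ on $[-1,1]$. The double integral in (21) is therefore at most

$$\|\phi_i\|_0^2\int_{-1}^1|\rho|^q\le CN^{-1}q^{-1/(2\nu-1)}.$$

Moreover, $\sum_{q\ge1}q^{-a}c_q^2\le CN^{-1-2a}$ for $0\le a\le m$. For $a=0$ this is Parseval's identity. For $a=m$, note that $\phi_{i'}(x/x_0)$ is $(x_0/N)^m$ times the $m$th derivative of $\psi(Nx/x_0-i')$, and use $H_q'=\sqrt q\,H_{q-1}$. Hölder's inequality gives the intermediate values. Taking $a=1/(2\nu-1)$ yields the bound $CN^{-d}$.

In either case, denote the surfaces by $b_\iota$. They have equal $L^2$ norms, and their squared norms sum to a constant. Put $f_\omega=cN^{-s}\sum_\iota\omega_\iota b_\iota$ and set all other coordinates to zero.

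Disjointness of the supports and interpolation between integer Sobolev orders show that these parameters lie in $\Theta_j$, with $|\eta|\le1$, for small $c$. The divergence between the sample laws of neighbours is at most $CnN^{-2s-d}\le C$. By Assouad's lemma, $N^{-2s}$ is a lower rate. ∎

## 6. Concluding remarks

For Gaussian curves satisfying (H.1), the confounding of level and derivative effects in (1) is confined to the linear terms. The nonlinear effects are separately identifiable, and under the assumptions of Section 3 they are estimable at oracle rates.

Several questions remain open. The constant $\kappa$ is not explicit, and Theorems 1 and 2 do not cover infinitely smooth curves that are not entire. The smoothness thresholds in (H.4) are sufficient, and we do not claim that they are necessary. Finally, the curves are assumed to be completely observed, and the tuning parameters depend on the smoothness.
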